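# On the oracle complexity of stationarity for stratified functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen and Schechtman obtained convergence rates for subgradient descent on functions that admit a stratification with curvature bounds and a global projection formula. Their certificate is a Riemannian gradient of norm at most $\varepsilon$ on a nearby stratum. Their iteration bound is $\varepsilon^{-3R-O(1)}$, where the rank $R$ is the number of distinct dimensions of strata minus one. We determine the minimax complexity of this problem when the rank, the number of strata (at least $2R+1$) and the regularity constants are fixed, the dimension is unrestricted, and the stratification is unknown to the algorithm. For every distance tolerance between $\varepsilon$ and $1$, it is $\varepsilon^{-(R+2)}$ up to logarithmic factors. The lower bound holds for all randomized algorithms with a local oracle, already for semialgebraic functions with flat strata. It rests on a zero-chain whose Lipschitz constant is logarithmic in its length. The upper bound is attained by a randomized Goldstein-type method supplemented with a Polyak step.

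**Keywords.** Oracle complexity, stratifications, Clarke subgradient, semialgebraic functions

## 1. Introduction

This work asks how many evaluations of a stratified function are needed to find an approximately stationary point. The domain of a locally Lipschitz semialgebraic function $f$ can be split into finitely many manifolds, called strata, on which $f$ is smooth and its subgradients project onto its Riemannian gradients [1]. Following ideas of Lai and Song [9], Chzhen and Schechtman [3] introduced a quantitative version of this structure and showed that it is available on compact semialgebraic sets. They used it to analyze the recursion

$$x_{k+1}=x_k-\gamma v_k,\qquad v_k\in\partial f(x_k).$$

After $K$ iterations with a suitable step size, the squared Riemannian gradient on nearby strata is on average $O(K^{-2/(3R+8)})$, where $R\ge1$ is the rank of the stratification [3, Corollary 2.4]. Accuracy $\varepsilon$ is therefore reached in $O(\varepsilon^{-(3R+8)})$ iterations. Their Theorem 2 allows any exponent above $3R+5$.

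The rank can be as large as the dimension. Section 2.3 of [3] asks whether the resulting dependence is a feature of the subgradient method or can be avoided under the same assumptions. We show that it belongs to the class of problems, and we find its size. There are three contributions.

- First, we prove that every randomized algorithm with a local oracle needs $\tilde\Omega(\varepsilon^{-(R+2)})$ queries in the worst case, in a dimension polynomial in $1/\varepsilon$. This holds even if the iterate need only come within distance $1$ of a point with a small Riemannian gradient (Theorem 1).

- Second, we give a randomized method, using function values and subgradients, that needs $\tilde O(\varepsilon^{-(R+2)})$ queries in any dimension when the number of strata and the regularity constants are fixed (Theorem 2). The optimal uniform rate for the squared gradient is thus $K^{-2/(R+2)}$, up to logarithms.

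- Third, as a tool for the lower bound, we construct a smooth zero-chain of length $T$ whose Lipschitz constant exceeds its guaranteed slope only by a factor $O(\log^{3/2}T)$ (Proposition 3.1). For the chain of Carmon, Duchi, Hinder and Sidford [2], this factor is of order $\sqrt T$.

Section 2 states the results and compares them with earlier work. Sections 3 and 4 prove the two theorems, and Section 5 proves two auxiliary lemmas.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $t_+=\max\{t,0\}$, and $\partial f$ for the Clarke subdifferential. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(1/\varepsilon)$.

A *stratification* $\mathbb X$ of $\mathbb R^d$ is a finite partition into connected $C^2$ submanifolds such that a stratum meeting the closure of another is contained in that closure. For $y\in\mathcal X\in\mathbb X$, we denote by $P_y$ the orthogonal projector onto the tangent space at $y$, and by $\nabla_{\mathcal X}f(y)$ the Riemannian gradient. The inner distance of $\mathcal X$ is $\operatorname{dist}_{\mathcal X}$.

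Let $j_0<\dots<j_R=d$ be the dimensions that occur in $\mathbb X$. As in [3], $R$ is the *rank* of $\mathbb X$. A stratum of dimension $j_r$, and each of its points, has rank $r$. Let $S_r$ be the union of the strata of rank at most $r$. With $S_{-1}=\emptyset$ and $\operatorname{dist}(\cdot,\emptyset)=+\infty$, set

$$\ell(y)=\min\{1,\operatorname{dist}(y,S_{r-1})\}\qquad\text{for $y$ of rank $r$.}$$

## 2. Assumptions and summary of main results

We use Assumptions 1 and 2 of [3] on the whole space. The Lipschitz constant, the initial gap and the constant in the projection formula are normalized to one, which amounts to dividing $f$ by the largest of them.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz, and $f(0)-\inf f\le1$.

**Assumption 2.** There are $C_0\ge1$ and $L_1\ge0$ such that, for every $\mathcal X\in\mathbb X$, the restriction $f_{|\mathcal X}$ is $C^2$ and the following hold.

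(i) For all $y,y'\in\mathcal X$,
$$\operatorname{dist}_{\mathcal X}(y,y')\le C_0\|y-y'\|,\qquad \ell(y)\|P_y-P_{y'}\|\le L_1\|y-y'\|.$$

(ii) For all $y\in\mathcal X$, $x\in\mathbb R^d$ and $v\in\partial f(x)$,
$$\ell(y)\,\|P_yv-\nabla_{\mathcal X}f(y)\|\le\|x-y\|.\tag{1}$$

Let $\mathcal F(R,N,\Lambda)$ be the class of pairs $(f,\mathbb X)$, in all dimensions, that satisfy these assumptions with rank $R$, at most $N$ strata, and $L_1C_0^2\le\Lambda$.

**Definition 2.1.** A point $x$ is *$(\varepsilon,\delta)$-stationary* for $(f,\mathbb X)$ if there are $\mathcal X\in\mathbb X$ and $y\in\mathcal X$ such that $\|x-y\|\le\delta$ and $\|\nabla_{\mathcal X}f(y)\|\le\varepsilon$.

This is the certificate given by the enlarged field $D^\delta(\cdot\,;\mathbb X)$ in [3, Section 2.3].

An algorithm chooses each query as a measurable function of a random seed and the previous replies. It knows $d$, $\varepsilon$ and the class, but it is not given $\mathbb X$. An oracle is *local* if it gives the same reply at $x$ for any two functions that agree near $x$. The *first-order oracle* returns $f(x)$ and $v(x)$, where $v$ is an arbitrary Borel selection of $\partial f$.

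### 2.1. Main results

**Theorem 1.** *For every $R\ge0$ there are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $d=\lceil\varepsilon^{-(4R+11)}\rceil$. There is a random pair $(f,\mathbb X)\in\mathcal F(R,2R+1,0)$ on $\mathbb R^d$, with $f$ semialgebraic and $C^2$, such that for every randomized algorithm with a local oracle, with probability at least $1-\varepsilon$, none of the first*
$$\frac{c\,\varepsilon^{-(R+2)}}{\log^{3R/2+5}(1/\varepsilon)}$$
*queries is $(\varepsilon,1)$-stationary.*

By averaging, each algorithm fails with at least this probability on some fixed pair.

**Theorem 2.** *Let $R\ge0$, $N\ge1$, $\Lambda\ge0$ and $\varepsilon\le1/2$. On every pair in $\mathcal F(R,N,\Lambda)$, Algorithm 2 below makes at most*
$$C\,N\big(\Lambda+\log(1/\varepsilon)\big)\log(1/\varepsilon)\;\varepsilon^{-(R+2)}$$
*first-order queries, where $C$ depends only on $R$. With probability at least $1-\varepsilon$, its output $x$ satisfies*
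$$\|x-y\|\le\varepsilon^{\operatorname{rank}(\mathcal X)+1}\qquad\text{and}\qquad\|\nabla_{\mathcal X}f(y)\|\le\varepsilon$$
*for some $\mathcal X\in\mathbb X$ and $y\in\mathcal X$.*

The output is one of the queried points, so the two theorems combine as follows.

**Corollary 2.2.** *Fix $R\ge0$, $N\ge2R+1$ and $\Lambda\ge0$. Uniformly in $\delta\in[\varepsilon,1]$, the number of first-order queries needed to reach an $(\varepsilon,\delta)$-stationary point with probability $1/2$ on all of $\mathcal F(R,N,\Lambda)$ is $\tilde\Theta(\varepsilon^{-(R+2)})$ as $\varepsilon\to0$.*

Each unit of rank thus costs one factor $1/\varepsilon$. The table compares the rates for a budget of $K$ queries, ignoring logarithms.

| | Squared Riemannian gradient | Distance to the stratum, of rank $r$ |
|---|---|---|
| Subgradient descent [3, Corollary 2.4] | $K^{-2/(3R+8)}$ | $K^{-(3r+1)/(3R+8)}$ |
| Algorithm 2 | $K^{-2/(R+2)}$ | $K^{-(r+1)/(R+2)}$ |
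| Lower bound for all algorithms | $K^{-2/(R+2)}$ | any tolerance up to $1$ |

Theorem 2 also applies, after normalization, to locally Lipschitz semialgebraic functions with a bounded initial sublevel set (Remark 4.6).

### 2.2. Further discussion and related works

**On the scope of the lower bound.** Theorem 1 restricts guarantees whose constants depend only on the parameters of the class, as do those in the proof of [3, Theorem 2]. The hard function and its dimension depend on $\varepsilon$. We make no claim about the best exponent for one fixed function, or about bounds whose constants depend on $d$. The optimal deterministic complexity and the regime $\delta\ll\varepsilon$ are also not determined here.

**Comparison with other lower bounds.** For $R=0$, the exponent $2$ is that of Carmon et al. [2]. Without quantitative assumptions on the strata, Kornowski and Shamir [8] showed that getting near approximately stationary points takes a number of queries exponential in the dimension. Corollary 2.2 gives a polynomial scale between these two situations. We use zero-chains and random rotations as in [2, 11, 13]. The device of hiding a slope behind a thin plateau in a random direction appears in [8]. The new ingredients are the chain of Proposition 3.1 and its embedding in a stratification with bounded constants.

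**Comparison with Goldstein stationarity.** If subgradients in a $\delta$-ball may be averaged [6], then $\tilde O(\delta^{-1}\varepsilon^{-3})$ queries suffice regardless of the rank [4, 14]. Kornowski [7] proved a matching lower bound for Lipschitz functions. Theorem 1 shows that an exponent free of $R$ is impossible for the unconvexified certificate.

By Lemma 4.2 below, a Goldstein stationary point at radius of order $\varepsilon^{R+1}$ is $(\varepsilon,\varepsilon)$-stationary. Known methods therefore already give the exponent $R+4$. Our algorithm builds on the minimal-norm loop of [4, 14]. It gains the remaining factor $\varepsilon^{-2}$ by using three radii and a step of Polyak's type [12]. Davis and Jiang [5] previously tracked the normal component of a Goldstein subgradient, locally around one active manifold.

## 3. Proof of Theorem 1

The argument has three parts.

1. We build a function with curvature at most $\eta^{-R}$ and Lipschitz constant $\eta$, where $\eta$ is $\varepsilon$ up to logarithms, that forces about $\eta^{-(R+2)}$ queries.
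2. We place $R$ nested affine subspaces at distances of order $\eta,\eta^2,\dots,\eta^R$ from the region where this function is used. There, (1) permits curvature $\eta^{-R}$, provided that gradients vary by only $O(\eta)$. This is why the Lipschitz constant must be small.
3. A random rotation prevents the algorithm from leaving that region in any useful way.

We use a smooth maximum and minimum. Let
$$\omega(t)=\tfrac16\big[(t+1)_+^3-2t_+^3+(t-1)_+^3\big].$$
This function is semialgebraic and $C^2$. It satisfies $\omega\ge t_+$, with equality for $|t|\ge1$, and $\omega',\omega''\in[0,1]$. Put
$$a\vee b=b+\omega(a-b),\qquad a\wedge b=a-\omega(a-b).$$
Then $a\vee b\ge\max\{a,b\}$ and $a\wedge b\le\min\{a,b\}$, with equality if $|a-b|\ge1$. For either operation $*$, the partial derivatives are nonnegative and sum to one. For $C^2$ functions $\varphi,\psi$,
$$\|\nabla^2(\varphi*\psi)\|\le\max\{\|\nabla^2\varphi\|,\|\nabla^2\psi\|\}+\|\nabla\varphi-\nabla\psi\|^2.\tag{2}$$
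An argument with a positive partial derivative is at most $(a*b)+1$. For example, $\partial_a(a\wedge b)>0$ implies $b>a-1$, so $a\wedge b\ge a\wedge(a-1)=a-1$.

Finally, write $\bar y=\omega(y+4)$. Thus $\bar y\ge\max\{y,0\}$, $\bar y=y+4$ for $y\ge-3$, and $\bar y<5$ for $y<1$.

### 3.1. A zero-chain with a small Lipschitz constant

**Proposition 3.1.** *Let $n\ge8$ and $T=2^n-1$. There is a semialgebraic $C^2$ function $\bar F:\mathbb R^T\to[0,\infty)$ with the following properties.*

*(a) $\|\nabla\bar F\|\le2n$, $\|\nabla^2\bar F\|\le12n^3$ and $\bar F(0)\le9n2^n$.*

*(b) If $1\le m\le T$ and $|z_i|<1$ for all $i\ge m$, then $\bar F(z)=\bar F(z_1,\dots,z_m,0,\dots,0)$.*

*(c) If $z$ is within distance $2^n/(2n)$ of the slab $\{|z_T|<1\}$, there is a unit vector $h$ with*
$$\langle\nabla\bar F(z),h\rangle\ge n^{-1/2},\qquad\langle z,h\rangle\ge-9n^{3/2}2^n.$$

*Proof.* **Part I: a recursive chain.** We define functions $H_k\ge0$ of $2^k-1$ variables, and numbers $b_k$, for $1\le k\le n$. Each step joins two copies of $H_k$ through one new variable, in such a way that the two copies never contribute to the gradient at the same point.

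Start from $H_1(y)=\bar y$ and $b_1=5$. Given $H_k$ and $b_k$, set
$$\tau_k=\frac{b_k+6n+8}{n},\qquad c_k=(n+1)(\tau_k-5)+1,\qquad b_{k+1}=b_k+c_k.$$
With $\alpha=b_k+1+\bar y$ and $\beta=(n+1)(\bar y-6)$, define
$$H_{k+1}(z,y,z')=\begin{cases}\big(H_k(z)\wedge\alpha\big)\vee\beta&\text{if }\bar y<\tau_k+1,\\[2pt]\beta\wedge\big(c_k+H_k(z')\big)&\text{if }\bar y>\tau_k.\end{cases}\tag{3}$$
On the overlap, $\beta-\alpha=n(\bar y-\tau_k)+1\ge1$ and $\beta\le c_k-1$, so both expressions equal $\beta$. Hence $H_{k+1}$ is well defined, semialgebraic and $C^2$. By monotonicity, both expressions are at least $0\wedge1=0$.

Since $c_k=(1+1/n)b_k+n+10+8/n$, we have $b_{k+1}\ge2b_k$ and $b_{k+1}+3n\le(2+1/n)(b_k+3n)$. Therefore
$$2^n\le b_n\le4n2^n.$$

We prove the following by induction. All five statements are immediate for $k=1$.

1. $H_k\le b_k$ whenever the last coordinate is less than $1$.
2. $H_k$ has the property stated in (b).
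3. $\nabla H_k$ has nonnegative entries, at most $k$ of them nonzero. Their sum is at most $n+1$, and it is at least $1$ if all coordinates are at least $-3$.
4. A coordinate with a positive partial derivative is at most $H_k+k+6$.
5. $\|\nabla^2H_k\|\le8k(n+1)^2$.

For 1, the first expression in (3) is at most the value of $\alpha\vee\beta$ at $\bar y=\tau_k+1$, which is $c_k-1$. The second is at most $c_k+b_k$.

For 2, suppose first that the index $m$ lies in the block $z$. Then $\bar y<5<\tau_k$ and $\beta\le-1$, while $H_k(z)\le b_k\le\alpha-1$. So $H_{k+1}$ equals $H_k$ of the first block, both before and after truncation, and the induction hypothesis applies. If $m$ is the index of $y$, the first expression applies and does not involve $z'$. If $m$ lies in the block $z'$, apply the induction hypothesis to $H_k(z')$.

For 3, $\nabla H_{k+1}$ is a convex combination of $\nabla\alpha$, $\nabla\beta$ and the gradient of one copy of $H_k$.

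For 4, a copy of $H_k$ that contributes to the gradient has value at most $H_{k+1}+1$, so the induction hypothesis covers its coordinates. If $y$ contributes, then $\alpha$ or $\beta$ is at most $H_{k+1}+1$, which gives $y\le\bar y\le H_{k+1}+7$.

Statement 5 follows from at most two applications of (2), since all gradients involved have norm at most $n+1$.

**Part II: negative coordinates.** Let $\nu(t)=\omega(Tt)^2/T^2$ and
$$\Sigma(z)=\sum_{i=1}^T\nu(-z_i-2),\qquad\Pi=\sqrt{1+\Sigma}.$$
The $i$th summand vanishes for $z_i\ge-1$, and $\nabla\Pi$ has nonpositive entries. We have $0\le\nu''\le4$ and $(\nu')^2\le4\nu$. It follows that $\|\nabla\Pi\|\le1$. The matrix $\nabla^2\Pi=(\tfrac12\nabla^2\Sigma-\nabla\Pi\nabla\Pi^\top)/\Pi$ then has norm at most $2$.

Moreover, $\nu'(t)^2=4\nu(t)$ for $t\ge1/T$, and $\nu(t)\le T^{-2}$ otherwise. If some $z_i\le-3$, then $\Sigma\ge1$ and
$$\|\nabla\Pi\|^2\ge\frac{\Sigma-1/T}{1+\Sigma}\ge\frac14.\tag{4}$$

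**Part III: conclusion.** Put $B=2b_n+1$ and $\bar F=\Pi+B-(H_n\wedge B)$. Properties (a) and (b) follow from the estimates above and (2).

For $z$ as in (c), statements 1 and 3 give $H_n(z)<b_n+2^n\le B-1$. Hence $\nabla\bar F=\nabla\Pi+(-\nabla H_n)$ at $z$, and both summands have nonpositive entries.

If some $z_i\le-3$, take $h=\nabla\Pi/\|\nabla\Pi\|$. Then $\langle\nabla\bar F,h\rangle\ge1/2$ by (4). Also $\langle z,h\rangle\ge0$, because $h$ is supported on negative coordinates of $z$.

Otherwise take $h=-\nabla H_n/\|\nabla H_n\|$. Statement 3 gives $\langle\nabla\bar F,h\rangle\ge\|\nabla H_n\|\ge n^{-1/2}$. Statement 4 gives $\langle z,h\rangle\ge-\sqrt n\,(2b_n+n+6)\ge-9n^{3/2}2^n$. ∎

For the rest of this section, constants depend only on $R$, and $\eta>0$ is small enough in terms of $R$. Let $n$ be the largest integer with $6n^22^n\le\eta^{-(R+2)}$, so that $n=O(\log(1/\eta))$. Set
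$$\sigma=6n^2\eta^{R+1},\qquad\varsigma=\frac{\eta}{2n^{3/2}},\qquad F(z)=\frac{\eta\sigma}{2n}\,\bar F(z/\sigma).$$
Then $1/3\le\eta\sigma2^n\le1$, and
$$F\ge0,\qquad F(0)\le5,\qquad\|\nabla F\|\le\eta,\qquad\|\nabla^2F\|\le\eta^{-R}.$$
Also $\sigma2^n/(2n)\ge1/(6n\eta)\ge1$. So for every $z$ within distance $1$ of $\{|z_T|<\sigma\}$, there is a unit vector $h$ with
$$\langle\nabla F(z),h\rangle\ge\varsigma,\qquad\langle z,h\rangle\ge-9n^{3/2}/\eta.\tag{5}$$

### 3.2. Nested strata

Let $d\ge T+R+1$, and denote the first $T+1+R$ coordinates of $x\in\mathbb R^d$ by $(z,t,u)\in\mathbb R^T\times\mathbb R\times\mathbb R^R$. Define
$$S_r=\{x:\ u_i=\eta^i\text{ for all }i>r\},\qquad0\le r\le R.$$
Let $\mathbb X$ consist of $S_0$ and the two components of each $S_r\setminus S_{r-1}$, $r\ge1$. It has rank $R$ and $2R+1$ convex strata, so Assumption 2(i) holds with $C_0=1$ and $L_1=0$. The $z$- and $t$-directions are tangent to every stratum. A point $y$ of rank $r\ge1$ has $\ell(y)=\min\{1,|u_r(y)-\eta^r|\}$.

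For a $C^2$ function $\varphi$, consider the seminorm
$$[\varphi]=\sup_{x\ne y}\ \ell(y)\,\frac{\|\nabla\varphi(x)-\nabla\varphi(y)\|}{\|x-y\|}.$$
The bound $[\varphi]\le1$ implies (1), and $[\varphi]\le\sup\|\nabla^2\varphi\|$. The gradient of $\varphi\vee\psi$ is $\theta\nabla\varphi+(1-\theta)\nabla\psi$ with $\theta=\omega'(\varphi-\psi)$. Since $\omega'$ is $1$-Lipschitz,
$$[\varphi\vee\psi]\le\max\{[\varphi],[\psi]\}+\sup\|\nabla\varphi-\nabla\psi\|^2.\tag{6}$$

**Lemma 3.2.** *Let $0\le r\le R$. If $\varphi$ is supported in $\{\|u\|\le\eta^r/2\}$, with $\|\nabla\varphi\|\le\eta$ and $\|\nabla^2\varphi\|\le\eta^{-r}$, then $[\varphi]\le4$.*

*Proof.* The case $r=0$ is clear, so let $r\ge1$. Let $y$ have rank $q$. We may assume that $x$ or $y$ lies in the cylinder $\{\|u\|\le\eta^r/2\}$.

If $q\ge r$, then $\ell(y)\le|u_q(y)|+\eta^q\le\|x-y\|+\frac32\eta^r$. Use the gradient bound for the first summand and the Hessian bound for the second. This gives
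$$\ell(y)\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\big(2\eta+\tfrac32\big)\|x-y\|.$$

If $q<r$, then $u_{q+1}(y)=\eta^{q+1}\ge\eta^r$. So $y$ lies outside the cylinder, $x$ lies in it, and $\|x-y\|\ge\eta^{q+1}/2$. We have $\ell(y)\le\|x-y\|+\frac32\eta^q$, also when $q=0$. Hence $\ell(y)\|\nabla\varphi(x)\|\le(\eta+3)\|x-y\|$. ∎

To split $F$ into pieces of this form, we use the regularization of Lasry and Lions [10]. A proof is recalled in Section 5.

**Lemma 3.3.** *If $F:\mathbb R^T\to\mathbb R$ is $\eta$-Lipschitz and $\lambda>0$, there is a $C^\infty$ function $G$ with $\|\nabla G\|\le\eta$, $\|\nabla^2G\|\le1/\lambda$ and $|G-F|\le2\lambda\eta^2$.*

Let $F_R=F$. For $r<R$, let $F_r$ be given by Lemma 3.3 with $\lambda=\eta^r$. Then $|F_r-F_{r-1}|\le4\eta^{r+1}$ for $1\le r\le R$.

Fix a semialgebraic $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. Write $\chi_s(w)=\chi(\|w\|^2/s^2)$. Its gradient is $O(1/s)$ and its Hessian is $O(1/s^2)$. Define
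$$f_0(x)=F_0(z)+\sum_{r=1}^R\chi_{\eta^r}(u)\,\big(F_r(z)-F_{r-1}(z)\big)+\eta(\bar t-4)-\eta\,t\,\chi_{\eta^R/2}(t,u).\tag{7}$$

By the product rule, the $r$th summand has gradient $O(\eta)$ and Hessian $O(\eta^{-r})$, and it is supported in $\{\|u\|\le\eta^r/2\}$. The last term has the same properties with $r=R$. The other two terms have gradient at most $\eta$ and Hessian at most $1$. Lemma 3.2 therefore gives a constant $C_1\ge1$ with
$$[f_0]\le C_1,\qquad\|\nabla f_0\|\le C_1\eta.$$
Moreover, $f_0\ge F(z)-O(\eta)\ge-1$. The sum in (7) telescopes when $\|u\|\le\eta^R/4$, so that
$$\begin{aligned}
f_0(x)&=F(z)&&\text{if }\|(t,u)\|\le\eta^R/8,\\
\nabla_zf_0(x)&=\nabla F(z)&&\text{if }\|(t,u)\|\le\eta^R/4,\\
\partial_tf_0(x)&=\eta&&\text{if }\|(t,u)\|>\eta^R/4\text{ and }|t|\le3.
\end{aligned}\tag{8}$$

### 3.3. The hard instance

We next make very large queries uninformative. Let $D=\eta^{-2}$ and
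$$W(x)=3C_1\eta\big(\sqrt{1+\|x\|^2}-D\big),\qquad f_1=f_0\vee W.$$
Since $-1\le f_0(x)\le5+C_1\eta\|x\|$, for small $\eta$ we have
$$W\le f_0-1\ \text{ if }\|x\|\le D/2,\qquad W\ge f_0+2\ \text{ if }\|x\|\ge2D.\tag{9}$$
Thus $f_1\ge-1$, $f_1(0)\le5$ and $\|\nabla f_1\|=O(\eta)$. By (6), $[f_1]=O(1)$.

For $1\le m\le T$, define the increasing open sets
$$O_m=\{\|x\|>3D\}\ \cup\ \big\{x:\ |x_i|<\eta^{R+1}\text{ for }m\le i\le T+R+1\big\}.$$

**Lemma 3.4.** *If $y$ is within distance $1$ of a point of $O_T$, then $\|P_y\nabla f_1(y)\|\ge\varsigma/4$.*

*Proof.* Write $\nabla f_1(y)=\theta\nabla f_0(y)+(1-\theta)\nabla W(y)$ with $\theta\in[0,1]$.

Suppose that $\theta\le1/2$. Then $\|y\|\ge D/2$ by (9). The nonzero coordinates of $y-P_yy$ are distinct powers $\eta^i$ with $i\ge1$, so $\|P_yy\|\ge\|y\|-1$. Hence $\|P_y\nabla W(y)\|\ge2C_1\eta$, and
$$\|P_y\nabla f_1(y)\|\ge C_1\eta-C_1\eta/2\ge\varsigma.$$

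Suppose that $\theta>1/2$. Then $\|y\|<2D$, so $y$ is within distance $1$ of the second set defining $O_T$. In particular $|t|\le2$, and (5) applies to $z$. By (5) and (8), there is a unit vector $h$ in the $(z,t)$-directions with
$$\langle\nabla f_0(y),h\rangle\ge\varsigma,\qquad\langle y,h\rangle\ge-9n^{3/2}/\eta.$$
This vector is tangent to the stratum of $y$. If $\|y\|\le D/2$, then $\theta=1$ and the claim follows. Otherwise,
$$\langle\nabla f_1(y),h\rangle\ge\varsigma/2-54C_1n^{3/2}\eta^2\ge\varsigma/4.\qquad∎$$

Only $F_0,\dots,F_{R-1}$ may fail to be semialgebraic. Approximate them by polynomials in the $C^2$ norm on $\{\|z\|\le3D\}$. Let $f_2$ be given on $\{\|x\|<3D\}$ by the formula for $f_1$ with these polynomials, and by $W$ on $\{\|x\|>2D\}$. By (9), the two definitions agree on the overlap when the approximation is close enough.

The function $f_2$ is semialgebraic, and $f_2-f_1$ is compactly supported and as small as we wish in the $C^2$ norm. The sum in (7) still telescopes, so $f_2=F\vee W$ when $\|(t,u)\|\le\eta^R/8$.

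Set $f=f_2/C_2$ with a large constant $C_2$. Then $(f,\mathbb X)\in\mathcal F(R,2R+1,0)$. By Lemma 3.4, all Riemannian gradients within distance $1$ of a point of $O_T$ have norm at least $\varsigma/(5C_2)$.

Finally, take $\eta=C_3\,\varepsilon\log^{3/2}(1/\varepsilon)$. Since $n\le(R+2)\log_2(1/\varepsilon)$, a large constant $C_3$ ensures that $\varsigma/(5C_2)>\varepsilon$. Therefore
$$\text{no point of $O_T$ is $(\varepsilon,1)$-stationary.}\tag{10}$$
The choice of $n$ also gives $T\ge c\,\varepsilon^{-(R+2)}\log^{-(3R/2+5)}(1/\varepsilon)$.

### 3.4. Random rotation and end of the proof

Take $d=\lceil\varepsilon^{-(4R+11)}\rceil$. Let $U$ be a Haar-distributed orthogonal matrix with columns $U_1,\dots,U_d$. The random instance is $x\mapsto f(U^\top x)$, with the stratification $U\mathbb X$.

For $m\le T$, let
$$\phi_m(x)=\big(F(z_1,\dots,z_m,0,\dots,0)\vee W(x)\big)/C_2.$$
We claim that $f=\phi_m$ on $O_m$. If $\|x\|>3D$, both equal $W/C_2$. On the rest of $O_m$, use $\sqrt{R+1}\,\eta^{R+1}\le\eta^R/8$, the inequality $\eta^{R+1}\le\sigma$, and Proposition 3.1(b). Since $W$ is radial, the function $\phi_m(U^\top\cdot)$ depends on $U$ only through $U_1,\dots,U_m$.

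Consider an auxiliary run of the algorithm, with the same seed, in which the $m$th query $\tilde x^m$ is answered using $\phi_m(U^\top\cdot)$. Then $\tilde x^m$ is determined by the seed and $U_1,\dots,U_{m-1}$. Conditionally on these, each $U_i$ with $i\ge m$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. When $\|\tilde x^m\|\le3D$, the conditional mean of $\langle U_i,\tilde x^m\rangle^2$ is therefore at most $18D^2/d$. Markov's inequality and a union bound give
$$\mathbb P\big(\exists\,m\le T:\ U^\top\tilde x^m\notin O_m\big)\le\frac{18D^2\,T(T+R+1)}{d\,\eta^{2R+2}}\le\frac{18\,\eta^{-(4R+10)}}{d}\le\varepsilon.$$

Outside this event, locality of the oracle and induction on $m$ show that the true run has the same first $T$ queries as the auxiliary run. By (10), none of them is $(\varepsilon,1)$-stationary. ∎

## 4. Proof of Theorem 2

In this section, fix $(f,\mathbb X)\in\mathcal F(R,N,\Lambda)$ and put
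$$\eta=\varepsilon/60,\qquad\rho_r=\eta^{r+1},\qquad A=3N\big(\Lambda+\log(3/\varepsilon)\big).$$

The algorithm looks for a decrease of order $\varepsilon\rho$ at the radii $\rho=\rho_R,\rho_{R-1},\rho_{R-2}$. If the current point lacks the required certificate, one of these searches succeeds, at a cost of about $1$, $\varepsilon^{-1}$ or $\varepsilon^{-2}$ queries respectively. In each case the decrease per query is about $\varepsilon^{R+2}$. The middle case needs a new argument, since the analysis of [4, 14] would give $\varepsilon^{-2}$ there as well.

> **Algorithm 1:** $\texttt{Search}(x,\rho,m)$.
> Set $\lambda=f(x)-\varepsilon\rho/8$ and $g=v(x)$. Perform at most $m$ rounds as follows. Report failure if $g=0$ or if no round returns.
> 1. Put $e=-g/\|g\|$ and draw $t$ uniformly from $[0,\rho]$. Set $p=x+te$, $v=v(p)$ and $q=p-2(f(p)-\lambda)\,v/\|v\|^2$, with $q=p$ if $v=0$.
> 2. If $f\le\lambda$ at one of the points $x+\rho e$, $p$, $q$, return that point.
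> 3. If $\langle v,g\rangle\le\|g\|^2/2$, replace $g$ by the point of least norm in the segment $[g,v]$.

> **Algorithm 2.**
> Set $x=0$ and $k=\lceil(R+3)\log_2(1/\eta)\rceil$. Repeat the following pass.
> 1. For $i=0,\dots,\min\{2,R\}$ in turn, make $k$ independent calls to $\texttt{Search}(x,\rho_{R-i},\lceil200A\eta^{-i}\rceil)$. As soon as a call returns a point, replace $x$ by it and start a new pass.
> 2. If all calls of the pass fail, output $x$.

### 4.1. Consequences of the assumptions

The following facts are proved in Section 5. The third also appears in [3, Section 5.1].

**Lemma 4.1.**

*(a) For all $x,e\in\mathbb R^d$ and almost every $t$, $\frac{d}{dt}f(x+te)=\langle v(x+te),e\rangle$.*

*(b) If $\operatorname{dist}(p,S_{R-1})>0$, then for all $q$,*
$$f(q)\le f(p)+\langle v(p),q-p\rangle+\frac{\|q-p\|^2}{2\ell(p)}.$$

*(c) If $y,y'$ lie in the same stratum, then $\ell(y)\|(I-P_y)(y'-y)\|\le\Lambda\|y'-y\|^2$.*

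Call $x$ *good* if it has the property asserted for the output in Theorem 2. Call an orthogonal projector $P$ a *witness at $(x,\rho)$* if there is a vector $a$ with $\|a\|\ge\varepsilon$ such that
$$\|Pv-a\|\le\varepsilon/20\qquad\text{for all }v\in\partial f(x'),\ \|x'-x\|\le\rho.$$
The next lemma separates scales as in [3, Lemma 3.4].

**Lemma 4.2.** *Suppose that $x$ is not good, and let $r\ge0$ be the least integer with $\operatorname{dist}(x,S_r)<2\rho_r$. If $y\in S_r$ and $\|x-y\|<2\rho_r$, then $\ell(y)\ge\rho_{r-1}$, and $P_y$ is a witness at $(x,\rho)$ for all $\rho\le\rho_r$.*

*Proof.* Such an $r$ exists because $S_R=\mathbb R^d$. By minimality, $\operatorname{dist}(y,S_{r-1})\ge2\rho_{r-1}-2\rho_r\ge\rho_{r-1}$. So $y$ lies in a stratum $\mathcal X$ of rank $r$, and $\ell(y)\ge\rho_{r-1}$. Since $2\rho_r\le\varepsilon^{r+1}$ and $x$ is not good, $a=\nabla_{\mathcal X}f(y)$ has norm greater than $\varepsilon$. By (1), $\|P_yv-a\|\le3\rho_r/\rho_{r-1}=\varepsilon/20$ for the subgradients in question. ∎

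### 4.2. One round of the search

Suppose that there is a witness at $(x,\rho)$, where $\rho\le\rho_0$. The inequality defining a witness is preserved by convex combinations. Hence all vectors $g$ and $v$ in the search have norms in $[0.95\varepsilon,1]$.

In a given round, let $g^+$ be the vector produced by step 3. We define it even if step 2 returns. Write
$$s=\|g\|,\qquad w=s/2+\langle v,e\rangle,\qquad M=\max\{s,\|v\|\},\qquad\Delta=\|g\|^2-\|g^+\|^2.$$

**Lemma 4.3.** *We have $\Delta\ge s^2w_+^2/(4M^2)$. Moreover, for every witness $P$, with $Q=I-P$,*
$$\|Qg^+\|^2\le\|Qg\|^2-\Delta/2.$$

*Proof.* The test in step 3 is equivalent to $w\ge0$. If it fails, both claims are trivial. Otherwise let $b=\langle g,g-v\rangle=s(w+s/2)$, so that $s^2/2\le b\le2M^2$. For $\mu\in[0,1]$,
$$\|g\|^2-\|g+\mu(v-g)\|^2=2\mu b-\mu^2\|v-g\|^2.$$
Taking $\mu=b/(4M^2)$ gives $\Delta\ge b^2/(4M^2)$, which proves the first claim.

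The optimal value is $\mu=\min\{1,b/\|v-g\|^2\}$, and for it $\Delta\ge\mu b\ge\mu s^2/2$. Since $\|P(g-v)\|\le\varepsilon/10$,
$$\|Pg\|^2-\|Pg^+\|^2\le2\mu\langle Pg,P(g-v)\rangle\le\mu s\varepsilon/5\le\mu s^2/4\le\Delta/2.$$
The second claim follows from Pythagoras' theorem. ∎

The point $q$ is used in the next lemma. When it is not returned, the subgradient at $p$ must be short unless $p$ is close to $S_{R-1}$, and a short subgradient makes $\Delta$ large. Reading a positive number divided by zero as $+\infty$, define
$$\kappa(t)=\min\Big\{1,\ \frac{s\rho}{\min\{\rho,\operatorname{dist}(x+te,S_{R-1})\}}\Big\},\qquad\bar\kappa=\frac1\rho\int_0^\rho\kappa(t)\,dt\in[s,1].$$

**Lemma 4.4.** *Conditionally on $g$, either the round returns with probability at least $\varepsilon/13$, or*
$$\mathbb E\,\Delta\ge\frac{s^4}{256\,\bar\kappa}.\tag{11}$$

*Proof.* We may assume that $f(x+\rho e)>\lambda$. Let $\psi(t)=f(x+te)-\lambda+st/2$. Then $\psi(0)=\varepsilon\rho/8\le s\rho/4$ and $\psi(\rho)>s\rho/2$. Let $t^*$ be the first time at which $\psi=s\rho/2$. By Lemma 4.1(a), $\psi'=w$ almost everywhere, so $\int_0^{t^*}w_+\,dt\ge s\rho/4$.

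Let $E$ be the set of $t\in[0,\rho]$ for which the round returns. If its measure is at least $s\rho/12$, the first alternative holds. Otherwise, since $w\le3/2$, the set $J=[0,t^*]\setminus E$ satisfies $\int_Jw_+\,dt\ge s\rho/8$.

Fix $t\in J$ and put $h=f(p)-\lambda$, so that $0<h\le s\rho/2$. If $\operatorname{dist}(p,S_{R-1})>0$, Lemma 4.1(b) gives
$$0<f(q)-\lambda\le-h+\frac{2h^2}{\ell(p)\|v\|^2},$$
and hence $\|v\|^2\le s\rho/\ell(p)$. Together with $\|v\|\le1$ and $\kappa\ge s\ge s^2$, this shows that $M^2\le\kappa$ on $J$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{s\rho}8\Big)^2\le\rho\,\bar\kappa\int_J\frac{w_+^2}{M^2}\,dt.$$
The first claim of Lemma 4.3 now yields (11). ∎

### 4.3. Number of rounds and end of the proof

**Proposition 4.5.** *Let $x$ and $r$ be as in Lemma 4.2, and let $i=\min\{2,R-r\}$. The expected number of rounds of $\texttt{Search}(x,\rho_{R-i},\infty)$ is at most $100A\eta^{-i}$.*

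*Proof.* Write $\rho=\rho_{R-i}$. Since $\rho\le\rho_r$, Lemma 4.2 provides a witness at $(x,\rho)$.

We use the following counting argument. Suppose that a potential $\Phi(g)\in[0,\Phi_{\max}]$ never decreases, and that its expected increase is at least $\zeta$ in every round where (11) holds. The expected number of such rounds is then at most $\Phi_{\max}/\zeta$. Every other round returns with probability at least $\varepsilon/13$, and the search returns at most once. So the expected total number of rounds is at most
$$13/\varepsilon+\Phi_{\max}/\zeta.\tag{12}$$

**Case 1: $r=R$.** The identity is a witness. Thus every subgradient in the ball satisfies $\langle v,e\rangle\le-0.95\varepsilon+0.1\varepsilon$. By Lemma 4.1(a), $f(x+\rho e)\le\lambda$, and the first round returns.

**Case 2: $r\le R-2$.** Take $\Phi=\|g\|^{-2}\le2\varepsilon^{-2}$. Its increase is at least $\Delta/s^4$. Since $\bar\kappa\le1$, we may take $\zeta=1/256$. Then (12) is at most $525\varepsilon^{-2}\le\eta^{-2}$.

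**Case 3: $r=R-1$.** In each stratum $\mathcal X_j\subset S_{R-1}$ that meets the open ball $B(x,2\rho)$, choose a point $y_j$ of that ball. There are between $1$ and $N$ such strata, and each $P_{y_j}$ is a witness. Set
$$Q_j=I-P_{y_j},\qquad\nu(g)=\min_j\|Q_jg\|,\qquad\Phi=\frac1{\nu+\varepsilon}\le\frac1\varepsilon.$$
Lemma 4.3 gives
$$\nu(g^+)^2\le\nu(g)^2-\Delta/2,\tag{13}$$
so $\Phi$ never decreases.

Consider a round in which (11) holds. Then $\mathbb E\Delta>0$, and (13) forces $\nu=\nu(g)>0$. Put $\theta=\nu/s=\min_j\|Q_je\|\in(0,1]$. Let $t_j\in\mathbb R$ minimize $t\mapsto\|Q_j(x+te-y_j)\|$.

Suppose that $p=x+te$ with $t\in[0,\rho]$, and that $y'\in S_{R-1}$ satisfies $\|p-y'\|<\rho$. Then $y'\in\mathcal X_j\cap B(x,2\rho)$ for some $j$. By Lemmas 4.1(c) and 4.2,
$$\|Q_j(y'-y_j)\|\le16\Lambda\rho^2/\rho_{R-2}=16\Lambda\eta\rho\le\Lambda s\rho.$$
It follows that
$$\|p-y'\|\ge\|Q_j(p-y_j)\|-\Lambda s\rho\ge\theta|t-t_j|-\Lambda s\rho.$$
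Consequently,
$$\kappa(t)\le s+\sum_j\min\Big\{1,\ \frac{s}{(\theta|t-t_j|/\rho-\Lambda s)_+}\Big\}.$$
Each summand is nonincreasing in $|t-t_j|$, so its integral over $[0,\rho]$ is at most its integral over $[t_j-\rho,t_j+\rho]$. This gives
$$\bar\kappa\le s+\frac{2N}\theta\int_0^1\min\Big\{1,\frac s{(u-\Lambda s)_+}\Big\}du\le s+\frac{2Ns}\theta\Big(\Lambda+1+\log\frac1s\Big)\le\frac{As}\theta.$$

Inequality (11) now reads $\mathbb E\Delta\ge s^2\nu/(256A)$. By (13), $\nu-\nu(g^+)\ge\Delta/(4\nu)$. Since $(\nu+\varepsilon)^2\le5s^2$,
$$\mathbb E\big[\Phi(g^+)-\Phi(g)\big]\ge\frac{\mathbb E\Delta}{20s^2\nu}\ge\frac1{5120A}.$$
Thus (12) is at most $(13+5120A)/\varepsilon\le100A/\eta$. ∎

*Proof of Theorem 2.* A call with budget $m$ makes at most $3m+1$ queries. A pass that succeeds at index $i$ therefore makes $O(kA\eta^{-i})$ queries. It lowers $f$ by at least $\varepsilon\rho_{R-i}/8\ge\eta^{R+2-i}$. The total decrease is at most $1$, so the successful passes make $O(kA\eta^{-(R+2)})$ queries in all. The last pass makes $O(kA\eta^{-2})$ queries. This proves the bound on the number of queries.

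There are at most $1+8/(\varepsilon\rho_R)\le\eta^{-(R+2)}$ passes. If a pass starts at a point that is not good, Proposition 4.5 and Markov's inequality show that all its calls fail with probability at most $2^{-k}\le\eta^{R+3}$. By a union bound, the output is good with probability at least $1-\eta\ge1-\varepsilon$. ∎

**Remark 4.6.** Let $f$ be locally Lipschitz and semialgebraic, and suppose that $\{f\le f(0)\}$ is bounded. Let $\mathcal K$ be a closed ball containing the $2$-neighbourhood of this set. By [3, Theorem 1], $\mathcal K$ has a stratification for which, after dividing $f$ by a constant, Assumptions 1 and 2 hold with $\mathcal K$ in place of $\mathbb R^d$. Theorem 2 remains valid for this stratification and its parameters $R,N,\Lambda$. Indeed, the current point $x$ stays in the sublevel set, and the proof applies (1) and the Lipschitz bound only within distance $1$ of $x$. For the point $q$ in Lemma 4.4, this follows from $\|q-p\|=2h/\|v\|\le\rho_0/(0.95\varepsilon)<1/2$.

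## 5. Remaining proofs

### 5.1. Proof of Lemma 3.3

Define
$$F^-(y)=\inf_x\Big\{F(x)+\frac{\|x-y\|^2}{4\lambda}\Big\},\qquad G_0(z)=\sup_y\Big\{F^-(y)-\frac{\|z-y\|^2}{2\lambda}\Big\}.$$
Both functions are $\eta$-Lipschitz. We have $F-\lambda\eta^2\le F^-\le F$ and $F^-\le G_0\le F^-+\lambda\eta^2/2$, so $|G_0-F|\le\lambda\eta^2$.

The function $G_0+\|\cdot\|^2/(2\lambda)$ is a supremum of affine functions, hence convex. Likewise, $F^--\|\cdot\|^2/(4\lambda)$ is concave. In the identity
$$G_0(z)-\frac{\|z\|^2}{2\lambda}=\sup_y\Big\{F^-(y)-\frac{\|y\|^2}{4\lambda}-\frac{\|y-2z\|^2}{4\lambda}\Big\},$$
the expression in braces is jointly concave in $(y,z)$. So the left side is concave.

Let $G$ be the convolution of $G_0$ with a smooth probability density supported in $B(0,\lambda\eta)$. Convolution preserves the Lipschitz bound and both convexity properties, so $\|\nabla^2G\|\le1/\lambda$. It adds an error of at most $\lambda\eta^2$. ∎

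### 5.2. Proof of Lemma 4.1

(a) For each stratum $\mathcal X$, the set $\{t:x+te\in\mathcal X\}$ has at most countably many isolated points. At any other point of this set, $e$ is tangent to $\mathcal X$, and the derivative of $t\mapsto f(x+te)$, if it exists, equals $\langle\nabla_{\mathcal X}f(x+te),e\rangle$. This equals $\langle v(x+te),e\rangle$ by (1), applied with both points equal to $x+te$, provided that $\ell(x+te)>0$. As in [3], where $\ell$ appears in denominators, positivity of $\ell$ is understood to be part of Assumption 2. It holds for every semialgebraic stratification, since the sets $S_r$ are then closed.

(b) The point $p$ lies in an open stratum, so $P_p=I$ and $v(p)=\nabla f(p)$. By (1), $\|v(x)-v(p)\|\le\|x-p\|/\ell(p)$ for all $x$. Integrate along $[p,q]$, using (a).

(c) Let $\mathsf c$ be a curve in the stratum from $y$ to $y'$, of length $L$. Since $(I-P_y)\dot{\mathsf c}=(P_{\mathsf c}-P_y)\dot{\mathsf c}$, Assumption 2(i) gives
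$$\ell(y)\|(I-P_y)(y'-y)\|\le L_1\int\|\mathsf c-y\|\,\|\dot{\mathsf c}\|\le L_1L^2.$$
Let $L$ decrease to $\operatorname{dist}_{\mathcal X}(y,y')\le C_0\|y-y'\|$. ∎

## References

[1] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[3] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

[4] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[5] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Found. Comput. Math.*; arXiv:2205.00064.

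[6] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.* 13, 1977.

[7] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[8] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 23, 2022.

[9] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

[10] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.

[13] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[14] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
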